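\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\CSC}{\mathrm{CSC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Subgroup Fairness Without Duality:\\ A Perceptron Argument for Oracle-Efficient Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgroup fairness asks a classifier to have nearly the same false positive rate on every large group in a rich, possibly infinite, class. Kearns, Neel, Roth and Wu proved that the most accurate subgroup-fair mixture of classifiers can be approximated in polynomial time, given cost-sensitive classification oracles for the classifiers and for the groups. Their proof turns the problem into a zero-sum game by Lagrangian duality, and solves the game with a sampled version of Follow the Perturbed Leader.

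We give a short proof of their theorem that relies on no outside result. Our algorithm keeps two running averages. Until it meets a fair and accurate classifier, a sum of two squared distances drops by a fixed amount in each round, as one sees by expanding the squares. The algorithm is deterministic, and reaches accuracy $\nu$ with $O(1/\nu^4)$ oracle calls, whatever the size of the data set and the VC dimensions of the two classes.
\end{abstract}

\section{Introduction}

A classifier can have equal error statistics across races, and across genders, while treating some combination of race and gender very badly. \citet{KNRW18} named this \emph{fairness gerrymandering}. To rule it out, they impose one constraint for every subgroup in a large class $\cG$. Their main theorem says that learning under all of these constraints reduces to ordinary learning: with optimization oracles for $\cG$ and for a hypothesis class $\cH$, one can find in polynomial time a distribution over $\cH$ that is nearly fair and nearly as accurate as any fair one.

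The two oracles suggest an obvious procedure. An Auditor finds the most violated constraint, a Learner finds the classifier that best counteracts the violation, and we mix that classifier in and repeat. This does not work.

\begin{example}\label{ex:greedy}
Let all labels be negative, and let $\cG$ consist of two disjoint groups $A$ and $B$, each a quarter of the population. Let $\cH=\{0,\mathbf 1_A,\mathbf 1_B\}$. The signed disparity of a group is its mass times the excess of its false positive rate over the overall rate. The disparities of $(A,B)$ are $(\frac3{16},-\frac1{16})$ under $\mathbf 1_A$ and $(-\frac1{16},\frac3{16})$ under $\mathbf 1_B$. Under any mixture of the two they sum to $\frac18$, so the worst one is positive and at least $\frac1{16}$. The classifier that minimizes the disparity of $A$ is $\mathbf 1_B$, and vice versa. Started from $\mathbf 1_A$, the procedure therefore never uses the classifier $0$, which is perfectly fair and makes no errors.
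\end{example}

\citet{KNRW18} obtain convergence from the theory of no-regret learning in games. In this paper we show that a small repair of the obvious procedure is enough. The Auditor's corrections are averaged into a \emph{target} vector of predictions, and the Learner moves toward the target. The repaired procedure has an analysis like that of the perceptron.

\subsection{Our Results}

We reprove the main theorem of \citet[Theorem 4.2 of the arXiv version]{KNRW18} under the same assumptions. Specifically, we give:
\begin{itemize}
\item A self-contained proof whose convergence analysis is a single inequality (Lemma~\ref{lem:drop}).
\item A deterministic algorithm with one loop, three oracle calls per round, and $O(1/\nu^4)$ rounds, where $\nu$ is the additive slack in both error and fairness. On $n$ data points, the original randomized algorithm makes $\tilde O(\sqrt n\,\mathrm{VCDIM}(\cG)/\nu^8)$ calls with its stated parameters.
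\end{itemize}

For comparison, the original proof uses Sauer's Lemma, the minimax theorem, a conversion from approximate equilibria of a truncated Lagrangian to approximately feasible solutions, the regret bound for Follow the Perturbed Leader, the Freund--Schapire theorem on no-regret dynamics, and a uniform Chernoff bound for sampling the Learner's strategy. We neither cite nor reprove any of these steps. Our argument has no dual variables, no penalty parameter and no sampling. It appears in full in Section~\ref{sec:learning}. (The equivalence of auditing and weak agnostic learning, also proved by \citet{KNRW18}, is a separate result that we do not need.)

\subsection{Further Related Work}

The Lagrangian approach to fair classification is due to \citet{ABDLW18}, who treat constraints that can be listed. \citet{HKRR18} learn multicalibrated predictors by repeatedly auditing and correcting, and measure progress by a squared distance. We do the same. Their predictor, however, is not required to be a mixture over a given class, and that requirement is the difficulty here.

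General methods for optimization with linear oracles offer other routes to the theorem, although we have not seen them written out for this problem. The saddle-point method of \citet{CJN15} and the primal--dual method of \citet{AN22,AN24} could replace Follow the Perturbed Leader. Like ours, these methods are deterministic and keep an auxiliary point that may lie outside the feasible set. The shortest such route we know moves the constraints into a penalty, introduces a multiplier vector, proves a primal and a dual regret bound, combines them by averaging, and recovers feasibility from the penalty. Our argument needs none of these steps. Ellipsoid methods \citep{GLS88,HWP26} give logarithmic dependence on the accuracy with heavier machinery. Our aim is simplicity, and we do not claim that our oracle count is optimal.

The closest work in technique is on the Online Frank--Wolfe algorithm of \citet{HK12}. Its regret bound could stand in for Lemma~\ref{lem:drop}, and our updates belong to the broad family of its variants defined by \citet{WGKT26}. The analyses in both papers, including the potential-based one of \citet{WGKT26}, track the exact minimizers of a sequence of auxiliary regularized problems. \citet{GK22} instead keep a feasible and an infeasible point close together with an inner loop. What we add is the rule of averaging each of the two points toward the other, and the potential that goes with it. These remove both the auxiliary minimizers and the inner loop.

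The other ingredients are classical. The Learner's step is that of \citet{FW56} and \citet{Gilbert66}. Switching between a violated constraint and the objective is due to \citet{Polyak67}. The bound on the number of rounds follows the pattern of the perceptron bound \citep{Novikoff62}. The reduction of auditing to cost-sensitive classification, which we rederive, is from \citet{KNRW18}.

\section{Model and Preliminaries}

We work in the model of \citet{KNRW18}. The input is a list of $n$ examples $(X_i,y_i)$, where $y_i\in\{0,1\}$ and $X_i=(x_i,x_i')$ consists of protected and unprotected attributes. Classifiers $h\in\cH$ are $\{0,1\}$-valued functions of $X$, and groups $g\in\cG$ are $\{0,1\}$-valued functions of $x$. As in their paper, $\cH$ contains a constant classifier. A \emph{randomized classifier} $D$ is a distribution over $\cH$. All probabilities are over a uniformly random example from the list and the draw from $D$, and $\err(D)=\Pr[D(X)\ne y]$.

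\begin{definition}[False Positive Subgroup Fairness]
Let $\FP(D)=\Pr[D(X)=1\mid y=0]$ and $\FP(D,g)=\Pr[D(X)=1\mid g(x)=1,\,y=0]$, and set
\[
\alpha(g)=\Pr[g(x)=1,\,y=0],\qquad \beta(g,D)=|\FP(D,g)-\FP(D)|.
\]
For $\gamma\in[0,1]$, call $D$ \emph{$\gamma$-fair} if $\alpha(g)\beta(g,D)\le\gamma$ for all $g\in\cG$. The product is $0$ when $\alpha(g)=0$.
\end{definition}

\paragraph{Vectors.}
We identify each $h$ and each $g$ with its vector of values on the data. The \emph{prediction vector} of $D$ is $p=\mathbb E_{h\sim D}[h]\in[0,1]^n$. We use the normalized inner product
\[
\ip uv=\frac1n\sum_{i=1}^n u_iv_i,\qquad \|v\|^2=\ip vv,
\]
so that $\|v\|\le\max_i|v_i|$.

\paragraph{Cost-Sensitive Classification.}
Given $c\in\RR^n$, the oracle $\CSC(\cH)$ returns some $h\in\cH$ minimizing $\ip ch$. This is cost-sensitive classification with cost $c_i$ for labeling example $i$ positive and cost $0$ for labeling it negative. The oracle $\CSC(\cG)$ does the same over $\cG$. Ties are broken arbitrarily. An oracle call, or an evaluation of a returned function, counts as one step.

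\section{A Learning Algorithm Based on Two Running Averages}\label{sec:learning}

Fix $\gamma$. The \emph{Fair ERM} problem is to minimize $\err(D)$ over $\gamma$-fair randomized classifiers $D$, and $\OPT$ denotes its value.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $n$ examples, $\gamma$, an accuracy $\nu\in(0,1)$, and the oracles $\CSC(\cH)$ and $\CSC(\cG)$, outputs a randomized classifier $\hat D$ with
\begin{equation}\label{eq:goal}
\err(\hat D)\le\OPT+\nu\qquad\text{and}\qquad \alpha(g)\,\beta(g,\hat D)\le\gamma+\nu\quad\text{for all }g\in\cG.
\end{equation}
It makes $O(1/\nu^4)$ oracle calls and runs in time polynomial in $n$ and $1/\nu$.
\end{theorem}

This implies the theorem of \citet{KNRW18}, which allows $\gamma+O(\nu)$ in place of $\gamma+\nu$ and a failure probability $\delta$. We call a randomized classifier \emph{good} if it satisfies \eqref{eq:goal}.

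\paragraph{Overview of the proof.}
\begin{itemize}
\item \textbf{Step 1: Linearity.} The error and the signed disparities are affine functions of the prediction vector.
\item \textbf{Step 2: The Auditor finds a margin.} If the current classifier is not good, the Auditor returns a direction that separates it from the optimum by more than $\nu$.
\item \textbf{Step 3: A margin gives progress.} In each such round, a nonnegative potential that is initially at most $1$ drops by more than $\nu^4/100$.
\end{itemize}

\subsection{Error and Fairness as Inner Products}

Let $D$ have prediction vector $p$. It errs on example $i$ with probability $y_i+(1-2y_i)p_i$, so
\begin{equation}\label{eq:err}
\err(D)=\Pr[y=1]+\ip ep,\qquad\text{where } e_i=1-2y_i.
\end{equation}
Let $N=\{i:y_i=0\}$. If $N$ is empty, the constraints are vacuous and one call to $\CSC(\cH)$ with cost $e$ solves the problem, so assume it is not. For $v\in\RR^n$, let $\bar v$ be the mean of $v$ over $N$. Define $v^\circ_i=v_i-\bar v$ for $i\in N$, and $v_i^\circ=0$ otherwise. Since $\alpha(g)=|N|\bar g/n$ and $\FP(D)=\bar p$,
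\begin{equation}\label{eq:fair}
\alpha(g)\bigl(\FP(D,g)-\FP(D)\bigr)=\frac1n\Bigl(\sum_{i\in N}g_ip_i-|N|\,\bar g\,\bar p\Bigr)=\ip{g^\circ}{p}=\ip{p^\circ}{g}.
\end{equation}

The prediction vectors form the convex hull of a subset of $\{0,1\}^n$. By \eqref{eq:fair}, the $\gamma$-fair ones form a closed subset, which contains the constant classifier. Hence $\OPT$ is attained. For use in the analysis only, fix the prediction vector $p^*$ of an optimal solution.

\subsection{Auditing with a Margin}

Given $D$ with prediction vector $p$, the Auditor calls $\CSC(\cG)$ with costs $p^\circ$ and $-p^\circ$. By \eqref{eq:fair}, one of the two answers is a group $g$ that maximizes $\alpha(g)\beta(g,D)=|\ip{g^\circ}{p}|$ over $\cG$.
\begin{itemize}
\item If this maximum exceeds $\gamma+\nu$, the Auditor \emph{rejects} $D$ and returns $a=\pm g^\circ$, with the sign chosen so that $\ip ap>\gamma+\nu$.
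\item Otherwise the Auditor \emph{accepts} $D$ and returns $a=e$.
\end{itemize}
In both cases $a\in[-1,1]^n$.

\begin{claim}\label{cl:margin}
If $D$ is not good, then $\ip{a}{p-p^*}>\nu$.
\end{claim}

\begin{proof}
If $D$ is rejected, then $\ip ap>\gamma+\nu$, while $\ip a{p^*}\le\gamma$ because the optimum is $\gamma$-fair. If $D$ is accepted but is not good, then \eqref{eq:err} gives $\ip a{p-p^*}=\err(D)-\OPT>\nu$.
\end{proof}

\subsection{Solving Fair ERM by Averaging}

The algorithm keeps a randomized classifier $D$, its prediction vector $p$, and a target $q\in\RR^n$. The target need not be the prediction vector of any classifier. In each round, $q$ is averaged with the corrected predictions $p-\nu a$, and $p$ is averaged with the classifier that lies farthest in the direction $q-p$. Replacing $\nu$ by $1/\lceil1/\nu\rceil\in[\nu/2,\nu]$, we may assume that $1/\nu$ is an integer.

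\begin{algorithm}[h]
\caption{\textbf{FairAvg: Fair Learning by Averaging}}\label{alg:avg}
\begin{algorithmic}
\STATE \textbf{Input:} $n$ examples, parameters $\gamma$ and $\nu$, oracles $\CSC(\cH)$ and $\CSC(\cG)$.
\STATE \textbf{Initialize:} $\eta=\nu^2/50$ and $T=100/\nu^4$. Let $D$ be any single classifier in $\cH$, let $p$ be its prediction vector, and let $q=p$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Auditor:} audit $D$ to obtain $a$. If $D$ is accepted, record it.
\STATE \textbf{Learner:} call $\CSC(\cH)$ to obtain $h$ minimizing $\ip{p-q}{h}$.
\STATE \textbf{Update:} mix $h$ into $D$ with weight $\eta$, and replace $(p,q)$ by
\[
p'=(1-\eta)\,p+\eta\,h,\qquad q'=(1-\eta)\,q+\eta\,(p-\nu a).
\]
\ENDFOR
\STATE \textbf{Output:} a recorded classifier of least error.
\end{algorithmic}
\end{algorithm}

The potential measures how far the target is from the optimum and from the current classifier:
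\[
\Psi(p,q)=\|q-p^*\|^2+\|p-q\|^2.
\]

\begin{lemma}\label{lem:drop}
In any round in which $D$ is not good, $\Psi(p',q')<\Psi(p,q)-\nu^4/100$.
\end{lemma}

\begin{proof}
Put $w=p-q$ and $u=w-\nu a$. The update adds $\eta u$ to $q$, and adds $\eta(h-p-u)$ to $p-q$. Expanding the two squares,
\[
\Psi(p',q')-\Psi(p,q)=2\eta\Bigl[\ip{q-p^*}{u}+\ip{w}{h-p-u}\Bigr]+\eta^2\Bigl[\|u\|^2+\|h-p-u\|^2\Bigr].
\]
Since $q-p^*=(p-p^*)-w$, the first bracket equals
\[
\ip{p-p^*}{w-\nu a}+\ip{w}{h-p}-2\ip wu
\;=\;\ip{w}{h-p^*}\;-\;\nu\ip{a}{p-p^*}\;-\;2\ip wu.
\]
We bound the three terms on the right.
\begin{itemize}
\item $\ip w{h-p^*}\le0$, because $h$ minimizes $\ip w\cdot$ over $\cH$ and $p^*$ is an average of members of $\cH$.
\item $-\nu\ip a{p-p^*}<-\nu^2$, by Claim~\ref{cl:margin}.
\item $-2\ip wu=\frac12\|w-u\|^2-\frac12\|w+u\|^2\le\nu^2/2$, because $w-u=\nu a$.
\end{itemize}
So the first bracket is less than $-\nu^2/2$.

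The vector $p-\nu a$ always lies in $[-1,2]^n$, and hence so does the running average $q$. Thus $u=(p-\nu a)-q$ has norm at most $3$, and $h-p-u$ has norm at most $4$. The second bracket is at most $25$, and with $\eta=\nu^2/50$ we get
\[
\Psi(p',q')-\Psi(p,q)<-\eta\nu^2+25\eta^2=-\nu^4/100.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Initially $\Psi=\|p-p^*\|^2\le1$. If $D$ were good in none of the $T=100/\nu^4$ rounds, Lemma~\ref{lem:drop} would make $\Psi$ negative. So $D$ is good in some round, and in that round it is accepted and recorded. The output has no larger error, and is $(\gamma+\nu)$-fair because it too was accepted. This proves \eqref{eq:goal}.

Each round makes three oracle calls and $O(n+T)$ arithmetic operations, and $D$ is stored as a weighted list of at most $T+1$ classifiers. After $t$ updates, the weights of $D$ and the entries of $p$ and $q$ are integer multiples of $\nu\eta^t/|N|$ in $[-1,2]$. All numbers therefore have polynomially many bits, and the running time is polynomial.
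\end{proof}

\begin{remark}
The notion of fairness enters only through the set $N$ in \eqref{eq:fair}. Taking $N=\{i:y_i=1\}$ gives the same theorem for false negative rates, and taking $N=\{1,\dots,n\}$ gives it for statistical parity.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2018)]{ABDLW18}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'{\i}k, J.~Langford, and H.~Wallach.
A reductions approach to fair classification. In \emph{ICML}, 2018.

\bibitem[Asgari and Neely(2022)]{AN22}
K.~Asgari and M.~J. Neely.
Projection-free non-smooth convex programming. arXiv:2208.05127, 2022.

\bibitem[Asgari and Neely(2024)]{AN24}
K.~Asgari and M.~J. Neely.
Nonsmooth projection-free optimization with functional constraints.
\emph{Computational Optimization and Applications}, 89(3):927--975, 2024.

\bibitem[Cox et~al.(2015)]{CJN15}
B.~Cox, A.~Juditsky, and A.~Nemirovski.
Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles. arXiv:1506.02444, 2015.

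\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Garber and Kretzu(2022)]{GK22}
D.~Garber and B.~Kretzu.
New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.

\bibitem[Gilbert(1966)]{Gilbert66}
E.~G. Gilbert.
An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM Journal on Control}, 4(1):61--80, 1966.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Halbey et~al.(2026)]{HWP26}
J.~Halbey, K.~Welzel, and S.~Pokutta.
Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.

\bibitem[Hazan and Kale(2012)]{HK12}
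E.~Hazan and S.~Kale.
Projection-free online learning. In \emph{ICML}, 2012.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Kearns et~al.(2018)]{KNRW18}
M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu.
Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In \emph{ICML}, 2018. arXiv:1711.05144.

\bibitem[Novikoff(1962)]{Novikoff62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Polyak(1967)]{Polyak67}
B.~T. Polyak.
A general method of solving extremum problems. \emph{Soviet Mathematics Doklady}, 8:593--597, 1967.

\bibitem[Weibel et~al.(2026)]{WGKT26}
J.~Weibel, P.~Gaillard, W.~M. Koolen, and A.~Taylor.
Optimized projection-free algorithms for online learning: Construction and worst-case analysis. In \emph{AISTATS}, 2026. arXiv:2506.05855.

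\end{thebibliography}

\end{document}
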